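# Robust Variable Selection for the Spatial Durbin Model inside the Spectrum of the Weight Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** The exponential squared loss estimator for the spatial Durbin model treats the spatial lag as exogenous. We ask what it does when $1/\rho$ lies among the eigenvalues of the weight matrix, a case excluded by the usual stability condition. We study the global minimizer for symmetric weights with bounded row sums. Covariates and errors are i.i.d. with four moments, and the error density is bounded, symmetric and unimodal. We find the exact threshold, over all tunings of the loss, for the fraction of corrupted observations under which $\hat\rho$ stays consistent. Under a local spectral condition, we prove that $\hat\rho$ is superconsistent and that the adaptive lasso has the oracle property, without instruments or bias correction. For the $k$-diagonal matrix of ones and $\rho>0$, $\hat\rho$ is consistent if and only if $\rho\ge1/k$, that is, exactly when the model is unstable. Apart from finitely many such $\rho$, its error is of the order of the distance from $1/\rho$ to the nearest eigenvalue. This order is $O(1/n)$ and is optimal under Gaussian errors. We also give a limit law and treat the square grid and random regular graphs.

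**Keywords:** spatial Durbin model; exponential squared loss; oracle property; superconsistency; resonance

## 1. Introduction

The spatial Durbin model (SDM), $Y=\rho WY+X\beta+WX\delta+\varepsilon$, lets a response depend on neighboring responses and covariates. Its asymptotic theory normally keeps $1/\rho$ away from the spectrum of $W$. The model itself, however, is defined whenever $1/\rho$ is not an eigenvalue. Kelejian and Prucha (2010) [1] discuss how this matters for the parameter space when $W$ is not normalized.

Wang et al. (2013) [2] introduced the exponential squared loss for robust variable selection, and Song et al. (2021) [3] carried it to the spatial autoregressive model. Liu, Song and Cheng (2023) [4] combined it with the adaptive lasso (Zou, 2006) [5] for the SDM, setting aside the endogeneity of $WY$. Their theory assumes that $W(I-\rho W)^{-1}$ is bounded. Their simulation design, as described, uses the 7-diagonal matrix of ones with $\rho\in\{0.2,0.5,0.8\}$. The eigenvalues of this matrix fill an interval of about $[-1.63,7]$, which contains all three values of $1/\rho$. This suggests our question: *how does the estimator behave inside the spectrum?*

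In the stable range, ignoring endogeneity generally causes inconsistency (Whittle, 1954) [6]. Lee (2002) [7] showed that least squares can escape this when every unit has many neighbors. Recent robust methods, such as that of Mutis, Beyaztas and Shang (2026) [8], correct the score and assume stability. Lee and Yu (2013) [9] and Rossi and Lieberman (2023) [10] treat coefficients near or at the unit root, which is the edge of the spectrum. We know of no earlier rate or limit theory for uncorrected estimators in its interior.

Two ideas come from time series. A regressor of growing variance can overcome endogeneity (Stock, 1987) [11], and complex unit roots are estimable at rate $n$ (Chan and Wei, 1988) [12]. Baran and Pap [13] treat unit roots in unilateral spatial models. These models are recursive, whereas in the SDM each regressor depends on all the errors. Our contributions, under Assumptions 1 and 2 below, are as follows.

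1. We define the fraction $r$ of resonant sites and prove that $r/2$ is the exact contamination threshold for consistency of $\hat\rho$, optimized over the tuning constant. In the stable range, $r=0$.
2. Under a Weyl law and a delocalization condition near $1/\rho$, we prove superconsistency and the oracle property for clean data. We also give a lower bound for all estimators under Gaussian errors.
3. We verify these conditions inside the spectrum, away from critical values, in three cases. The error of $\hat\rho$ is $O_p(n^{-1})$ for band matrices, $O_p(n^{-2/3})$ for the square grid and $O_p(n^{-1+o(1)})$ for random regular graphs. For band matrices whose symbol takes the value $1/\rho$ once, we find the limit law.

Section 2 gives the general results, Section 3 applies them, and Section 4 concludes. The proofs are in the appendices.

## 2. Variable Selection and Estimation

### 2.1. Spatial Durbin Model

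Let $X$ be $n\times p$ with $p$ fixed. Put $Z=WY$, $\tilde X=[X,WX]$ and $b=(\beta^T,\delta^T)^T$. The model is

$$Y=\rho_0Z+\tilde Xb_0+\varepsilon,\qquad \rho_0\ne0. \tag{1}$$

Limits are taken along those $n$ for which $I-\rho_0W$ is invertible. Write

$$\lambda_*=1/\rho_0,\qquad G=W(I-\rho_0W)^{-1},\qquad \Gamma=\|G\|_F.$$

Let $s_i$ be the Euclidean norm of row $i$ of $G$. The *resonant fraction* is

$$r=\lim_{M\to\infty}\liminf_{n\to\infty}\frac1n\#\{i:s_i>M\}.$$

Divergence of $s_i$ is a finite-sample analogue of the criterion of Simon and Wolff (1986) [14] for continuous spectrum. The letters $c,C$ denote positive constants that do not depend on $n$.

### 2.2. Variable Selection Method

Fix $\gamma>0$, and let $\phi(x)=1-e^{-x^2/\gamma}$ and $\psi=\phi'$. Let $\Theta$ be a compact box with $(\rho_0,b_0)$ in its interior. The pilot $(\tilde\rho,\tilde b)$ minimizes

$$L(\rho,b)=\sum_{i=1}^n\phi(Y_i-\rho Z_i-\tilde X_ib)$$

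over $\Theta$. The estimator $(\hat\rho,\hat b)$ minimizes $L+P$ over $\Theta$, where

$$P(b)=\sum_{j=1}^{2p}\nu_j|b_j|,\qquad \nu_j=\frac{\log n}{\max(|\tilde b_j|,n^{-1/2})}.$$

These are the criterion and the BIC-type weights of [4], with a floor added to avoid division by zero.

An *$\alpha$-contamination* replaces at most $\alpha n$ of the triples $(Y_i,Z_i,\tilde X_i)$ by arbitrary values, which may depend on all the data. For example, a misreported row of $W$ corrupts one triple.

### 2.3. Oracle Properties and Large Sample Properties

**Assumption 1.** *The rows $X_i$ and the errors $\varepsilon_i$ form two independent i.i.d. sequences with mean zero and finite fourth moments. The matrix $\Sigma=\operatorname{Cov}(X_1)$ is positive definite. The error density is bounded, symmetric and unimodal.*

**Assumption 2.** *$W$ is nonrandom and symmetric, its absolute row sums are at most $C$, and $n^{-1}\operatorname{tr}W^2-(n^{-1}\operatorname{tr}W)^2\ge c$.*

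Let $\lambda_k,v_k$ be the eigenvalues and an orthonormal eigenbasis of $W$.

**Assumption 3.** *There are a fixed closed interval $J$ with $\lambda_*$ in its interior, and sequences $m_n,\kappa_n,\ell_n\ge1$ with $m_n=O(n^{1/2-c})$, $\kappa_n=n^{o(1)}$ and $\kappa_n^4=o(\ell_n)$, such that:*

*(a) $|\#\{k:\lambda_k\le x\}-nF_n(x)|\le m_n$ on $J$, for functions with $c\le F_n'\le C$ and $|F_n''|\le C$ on $J$;*

*(b) $\|v_k\|_\infty^2\le\kappa_n/n$ whenever $\lambda_k\in J$;*

*(c) $s_i\ge\ell_n$ for all but $o(n)$ sites.*

Put $\phi_0=\mathbb E\phi(\varepsilon_1)<1$, $A=\mathbb E\psi'(\varepsilon_1)$, $D=\mathbb E\varepsilon_1\psi(\varepsilon_1)>0$ and $\sigma_\psi^2=\mathbb E\psi(\varepsilon_1)^2$. Let $\mathcal A=\{j:b_{0j}\ne0\}$, and let $Q_{\mathcal A}$ be the corresponding block of $Q=n^{-1}\mathbb E\tilde X^T\tilde X$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(i) If $2\alpha<r-\phi_0$, then $\hat\rho$ is consistent under every $\alpha$-contamination. More precisely, $\hat\rho-\rho_0=O_p(1/\ell_n)$ for any $\ell_n\to\infty$ such that $s_i\ge\ell_n$ at $(r-o(1))n$ sites or more.*

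*(ii) If $r/2<\alpha\le1$, then for every $\gamma$ some $\alpha$-contamination makes $\hat\rho$ inconsistent.*

*(iii) If $\|G\|\le C$ and $|\operatorname{tr}G|\ge cn$, then for clean data $\mathbb P(|\hat\rho-\rho_0|>c')\to1$ for some $c'>0$.*

Since $\phi_0\to0$ as $\gamma\to\infty$, parts (i) and (ii) give the threshold $r/2$.

Part (iii) is the familiar simultaneity bias, included for the converse statements in Section 3. It shows that the consistency asserted in [4] for bounded $G$ does not hold in general for this criterion. The proofs in [4] work with reduced-form residuals instead.

**Theorem 2** (Oracle Property). *Suppose that Assumptions 1–3 hold and the data are clean. Then:*

*(i) $\hat\rho-\rho_0=O_p(\sqrt{m_n}/\Gamma)=O_p(m_n/n)$;*

*(ii) $\mathbb P(\{j:\hat b_j\ne0\}=\mathcal A)\to1$;*

*(iii) $\sqrt n\,Q_{\mathcal A}^{1/2}(\hat b_{\mathcal A}-b_{0\mathcal A})\Rightarrow N(0,\sigma_\psi^2A^{-2}I)$.*

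The limit in (iii) is the one obtained when both $\mathcal A$ and $\rho_0$ are known. No covariate needs to be relevant, so the theorem also covers cases in which the usual instruments are uninformative.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold with Gaussian errors. There is $c_0>0$ such that, with $t=c_0/\Gamma$ and $b_0$ known, every estimator $\check\rho$ satisfies*

$$\max_{\rho\in\{\rho_0,\rho_0+t\}}\mathbb P_\rho(|\check\rho-\rho|\ge t/2)\ge1/4.$$

Theorems 1–3 are proved in Appendices A–C.

## 3. Application to Specific Weight Matrices

### 3.1. Band Matrices

Let $W_{ij}=w_{|i-j|}$ with fixed entries, where $w_q\ne0$ for some $q\ge1$ and $w_j=0$ for $j>q$. Assumption 2 holds for large $n$. The symbol of $W$ is

$$f(\omega)=w_0+2\sum_{j=1}^qw_j\cos j\omega.$$

Let $\Delta_n=\min_k|\lambda_k-\lambda_*|$.

The limit law concerns the case where $f(\omega_0)=\lambda_*$ for exactly one $\omega_0\in[0,\pi]$, with $f'(\omega_0)\neq0$. Let $z_l$ be the roots of $\sum_{|j|\le q}w_{|j|}z^j=\lambda_*$ in the open unit disc, counted with multiplicity. Define

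$$K(z)=\prod_l(1-z_lz),\qquad \tau=\frac1\pi\,\mathrm{p.v.}\!\int_0^\pi\frac{f(\omega)}{1-\rho_0f(\omega)}\,d\omega.$$

Let $\vartheta_n$ be the fractional part of $\{(n+1)\omega_0+2\arg K(e^{\mathrm i\omega_0})\}/\pi$. Let $(\xi_j,\zeta_j)_{j\in\mathbb Z}$ be i.i.d. centered Gaussian pairs with the covariance matrix of $(\varepsilon_1+X_1(\beta_0+\lambda_*\delta_0),\ \psi(\varepsilon_1))$.

**Theorem 4.** *Let $W$ be such a band matrix, let Assumption 1 hold, and let $\lambda_*\in f([0,\pi])$.*

*(i) We have $r=1$. If $2\alpha<1-\phi_0$, then $\hat\rho-\rho_0=O_p(n^{-1/2})$ under every $\alpha$-contamination.*

*(ii) Suppose that $\lambda_*$ is not a critical value of $f$ and the data are clean. Then Assumption 3 holds with bounded $m_n$ and $\kappa_n$, so the oracle property holds. Moreover,*

$$\hat\rho-\rho_0=O_p(\Delta_n),\qquad \Delta_n\asymp1/\Gamma=O(1/n),$$

*which matches the order in Theorem 3.*

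*(iii) Suppose in addition that $\omega_0$ is unique. Along any subsequence with $\vartheta_n\to\vartheta\in(0,1)$,*

$$n(\hat\rho-\rho_0)\Rightarrow\frac{D\tau+\sum_{j\in\mathbb Z}a_j\xi_j\zeta_j}{A\sum_{j\in\mathbb Z}a_j^2\xi_j^2},\qquad a_j=\frac{-\lambda_*^2}{\pi f'(\omega_0)(j-\vartheta)}, \tag{2}$$

*where the series are summed symmetrically.*

**Corollary 1.** *Let $W$ be the $k$-diagonal matrix of ones, with $k\ge3$ odd. Suppose that Assumption 1 holds, $\rho_0>0$ and the data are clean. Then $\hat\rho$ is consistent if and only if $\rho_0\ge1/k$. For $k=7$, all parts of Theorem 4 apply when $1/7<\rho_0\le0.89$, and in particular at $0.2$, $0.5$ and $0.8$.*

### 3.2. The Square Grid and Random Regular Graphs

**Theorem 5.** *Let Assumption 1 hold, let the data be clean, and let $\rho_0\ne0$.*

*(i) Let $W$ be the nearest-neighbor adjacency matrix of the $N\times N$ grid, with $n=N^2$. Then $\hat\rho$ is consistent if and only if $|\rho_0|\ge1/4$. If $|\rho_0|>1/4$, the oracle property holds and $\hat\rho-\rho_0=O_p(n^{-2/3})$.*

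*(ii) Fix $d\ge3$ and $|\rho_0|>1/(2\sqrt{d-1})$. There are sets $\mathcal G_n$, containing a fraction $1-o(1)$ of all $d$-regular graphs on $n$ vertices, with the following property. For adjacency matrices from $\mathcal G_n$, the oracle property holds and $\hat\rho-\rho_0=O_p(n^{o(1)}/\Gamma)=O_p(n^{-1+o(1)})$.*

The results of this section are proved in Appendices D and E.

## 4. Conclusions

For the matrices of Section 3, crossing into the spectrum repairs the uncorrected exponential squared loss estimator. The lag $WY$ becomes dominated by relatively few eigenvectors, each spread over the network, so it is nearly uncorrelated with any single error. Its large size also protects $\hat\rho$ against contamination.

The results have limits. They concern global minimizers with fixed $\gamma$ and $p$, and the contamination result concerns $\hat\rho$ only. In this regime, (1) defines $Y$ but not a stable equilibrium. We do not claim to explain the tables of [4]: its algorithm seeks stationary points, and its simulation section does not say whether $W$ was normalized. The optimal rate on the grid remains open.

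## Appendix A. Proof of Theorem 1

### Appendix A.1. Preliminary Facts

Put $u=\varepsilon+X(\beta_0+\lambda_*\delta_0)$, which has i.i.d. entries, and $\Psi=(\psi(\varepsilon_i))_{i\le n}$. We have $Z=G(\tilde Xb_0+\varepsilon)$ and $W=\lambda_*I-\lambda_*(I-\rho_0W)$. Hence

$$Z=Gu-\lambda_*WX\delta_0. \tag{A1}$$

**(F1)** If independent variables have densities bounded by $M$, any linear combination with a unit coefficient vector has density at most $\sqrt2M$ [15, Theorem 1.2]. Conditioning on $X$ gives $\mathbb P(|a^Tu|\le x\|a\|)\le Cx$ for every fixed $a\ne0$.

**(F2)** For i.i.d. centered pairs $(y_i,z_i)$ with four moments and a fixed matrix $M$, expansion gives $\mathbb Ey^TMz=\mathbb E(y_1z_1)\operatorname{tr}M$ and $\operatorname{Var}(y^TMz)\le C\|M\|_F^2$.

In particular, $\tilde X^T\tilde X/n=Q+o_p(1)$, where

$$Q=\begin{pmatrix}1&\operatorname{tr}W/n\\ \operatorname{tr}W/n&\operatorname{tr}W^2/n\end{pmatrix}\otimes\Sigma$$

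has eigenvalues in $[c,C]$. By Jensen's inequality, $\max_i\mathbb E\|\tilde X_i\|^4\le C$ and $\sum_i\|\tilde X_i\|^4\le C\sum_i\|X_i\|^4$. The last sum is at most $Cn$ with probability tending to one.

**(F3)** Let $\Phi(x)=\mathbb E\phi(\varepsilon_1-x)-\phi_0$. A symmetric unimodal law is a mixture of uniform laws on intervals $[-a,a]$. For each such uniform law,

$$\Phi'(x)=\frac{\phi(x+a)-\phi(x-a)}{2a}>0\quad(x>0),\qquad \Phi''(0)=\frac{\psi(a)}a>0.$$

Thus $A>0$ and $\Phi(x)\ge c\min(x^2,1)$. For a nonzero vector $a$, put $M_j=n^{-1}\sum_i|a_i|^j$. By the Paley–Zygmund inequality, a fraction at least $M_2^2/(4M_4)$ of the entries satisfy $a_i^2\ge M_2/2$. Therefore

$$n^{-1}\sum_i\Phi(a_i)\ge c\min(M_2,1)\,M_2^2/M_4.$$

**(F4)** If the subspace $\mathcal H\subset\mathbb R^n$ depends only on $X$, then, conditionally on $X$,

$$\mathbb E\sup_{a\in\mathcal H}\Big|\sum_i\{\phi(\varepsilon_i-a_i)-\phi(\varepsilon_i)-\Phi(a_i)\}\Big|\le C\sqrt{n\dim\mathcal H}.$$

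Indeed, $\phi(x)=\int_0^\infty1\{|x|>y\}\psi(y)\,dy$ and $\int_0^\infty\psi=1$. For fixed $y$ and either sign, the sets $\{(i,e):\pm(e-a_i)>y\}$, $a\in\mathcal H$, form a VC class of dimension at most $\dim\mathcal H+1$. Symmetrization and the entropy bound for VC classes [16, Sections 2.2, 2.3 and 2.6] give the estimate for each $y$. Now integrate over $y$.

In this appendix we use only that $P$ does not involve $\rho$ and that $0\le P\le C\sqrt n\log n$ on $\Theta$. The conclusions therefore also hold for the pilot.

### Appendix A.2. Proof of Theorem 1(i)

A sequence $\ell_n$ as in the statement exists by a diagonal argument. Let $\mathcal I=\{i:s_i\ge\ell_n\}$ and $t=\rho-\rho_0$. By (A1), a clean residual differs from $-t(Gu)_i$ by at most $e_i=|\varepsilon_i|+C\|\tilde X_i\|$, uniformly on $\Theta$.

Call $i\in\mathcal I$ bad if $|(Gu)_i|\le x\ell_n$ or $e_i>M$. By (F1) and Markov's inequality, there are at most $\eta n$ bad sites with probability at least $1-C(x+1/M)/\eta$.

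If $|t|\ge2M/(x\ell_n)$, every clean site of $\mathcal I$ that is not bad has absolute residual at least $M$. On the event above, this gives

$$L(\rho,b)\ge n\{r-\alpha-\eta-o(1)\}\phi(M)$$

for all such $\rho$ and all $b$. At the true parameter, $L+P\le n\{\phi_0+\alpha+o_p(1)\}$. Fix $0<\eta<r-2\alpha-\phi_0$, and then take $M$ large and $x$ small. With probability arbitrarily close to one for large $n$, we obtain $|\hat\rho-\rho_0|<2M/(x\ell_n)$. ∎

### Appendix A.3. Proof of Theorem 1(ii)

Choose $\eta\in(0,\alpha]$, $M$ and a subsequence along which $\mathcal I=\{i:s_i>M\}$ has at most $(2\alpha-\eta)n$ elements. Fix a small $t>0$. Replace $\lfloor\alpha n\rfloor$ triples, as many as possible from $\mathcal I$, by $(n(\rho_0+t),n,0)$.

Take any $(\rho,b)\in\Theta$ with $|\rho-\rho_0|\le t/2$, and move to $(\rho_0+t,b)$. The penalty does not change. The loss on the replaced triples falls by $\alpha n-o(n)$. The remaining loss rises by at most

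$$(\alpha-\eta)n+1+Ct\sum_{i\notin\mathcal I}|Z_i|,$$

where $Z_i$ denotes the clean value. Outside $\mathcal I$ we have $\mathbb E|Z_i|\le C(M+1)$. So, for small $t$, the last term is below $\eta n/2$ with probability at least $1/2$. On that event, $|\hat\rho-\rho_0|>t/2$ for large $n$. ∎

### Appendix A.4. Proof of Theorem 1(iii)

The following statements hold with probability tending to one. We have $\|Z\|^2+\|\tilde X\|_F^2\le Cn$, so the Hessian of $L$ has norm at most $Cn$ everywhere. By (A1) and (F2),

$$\partial_\rho L(\rho_0,b_0)=-D\operatorname{tr}G+O_p(\sqrt n).$$

Hence $\partial_\rho L\ne0$ on a fixed ball about $(\rho_0,b_0)$ in the interior of $\Theta$. The estimator lies outside this ball.

On the other hand,

$$L(\rho_0,\hat b)\le L(\rho_0,b_0)+P(b_0)+Cn|\hat\rho-\rho_0|.$$

Apply (F4) to the column space of $\tilde X$, and then (F3). This gives $\min(\|\hat b-b_0\|^2,1)\le C|\hat\rho-\rho_0|+o_p(1)$. For small $c'$, the inequality $|\hat\rho-\rho_0|\le c'$ would therefore place the estimator inside the ball. ∎

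## Appendix B. Proof of Theorem 2

We drop the subscripts on $m,\kappa,\ell$. We may assume $\ell\le\sqrt n$.

### Appendix B.1. Two Lemmas

The eigenvalues of $G$ are $g_k=\lambda_*^2/(\lambda_*-\lambda_k)-\lambda_*$. Put $\Lambda=\sum_k|g_k|$.

**Lemma A1.** *We have*

$$\Gamma^2\ge cn^2/m,\qquad cn\le\Lambda\le C\sqrt m\,\Gamma\log n,\qquad|\operatorname{tr}G|\le C\sqrt m\,\Gamma.$$

*For $m/n\le\eta\le1$, we also have*

$$\sum_{|\lambda_k-\lambda_*|>\eta}g_k^2\le Cn/\eta. \tag{A2}$$

**Proof.** By Assumption 3(a), at most $Cn\eta$ eigenvalues lie within $\eta\ge m/n$ of $\lambda_*$. Since $|g_k|\le C/|\lambda_k-\lambda_*|$, summing over dyadic shells gives (A2).

Take $\eta_1=C_1m/n$ with $C_1$ large. Between $m$ and $Cm$ eigenvalues lie within $\eta_1$ of $\lambda_*$, and each has $|g_k|\ge cn/m$. This gives both lower bounds. By Cauchy–Schwarz, these eigenvalues contribute at most $C\sqrt m\,\Gamma$ to $\Lambda$ and to $|\operatorname{tr}G|$.

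The other eigenvalues contribute $O(n\log n)$ to $\Lambda$. Integrating by parts, their contribution to $\operatorname{tr}G$ is

$$n\lambda_*^2\int_{J\cap\{|x-\lambda_*|>\eta_1\}}\frac{F_n'(x)}{\lambda_*-x}\,dx+O(m/\eta_1+n).$$

This is $O(n)$ because $F_n'$ is Lipschitz. Finally, $n\le C\sqrt m\,\Gamma$. ∎

Define

$$R_i=(\sqrt nZ_i/\Gamma,\ \tilde X_i),\qquad \theta=\big(\Gamma(\rho-\rho_0)/\sqrt n,\ (b-b_0)^T\big)^T.$$

Then $L=\sum_i\phi(\varepsilon_i-R_i\theta)$. Let $S=\|Gu\|^2/\Gamma^2$ and $T=n^{-1}\sum_i\psi(\varepsilon_i)R_i^T$. Subscripts 1 and 2 denote the $\rho$ and $b$ blocks.

**Lemma A2.**

*(a) $S+1/S=O_p(1)$ and $n^{-1}\sum_i\|R_i\|^4=O_p(\kappa)$.*

*(b) Let $h$ be a bounded function and $\bar h=\mathbb Eh(\varepsilon_1)$. The matrix $n^{-1}\sum_ih(\varepsilon_i)R_i^TR_i$ has diagonal blocks $\bar hS+o_p(1)$ and $\bar hQ+o_p(1)$. Its off-diagonal blocks are $O_p(\sqrt{m/n}\log n)$.*

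*(c) $\sqrt nT_1=\Psi^TGu/\Gamma+o_p(1)=O_p(\sqrt m)$ and $\sqrt nT_2=O_p(1)$.*

**Proof.** By (A1), $\sqrt nZ/\Gamma=\sqrt nGu/\Gamma+\tilde Xe$ for a nonrandom vector $e$ of norm $O(\sqrt{m/n})$. The term $\tilde Xe$ is absorbed by every stated error, so we replace $Z$ by $Gu$.

(a) We have $S=\sum_kp_k(v_k^Tu)^2$, where the weights $p_k=g_k^2/\Gamma^2$ sum to one. Thus $\mathbb ES\le C$. If $S<x^2/2$, the indices with $|v_k^Tu|\le x$ carry weight at least $1/2$. By (F1) and Markov's inequality, this has probability at most $Cx$.

Assumption 3(b) gives $s_i^2\le\kappa\Gamma^2/n+C\le C\kappa\Gamma^2/n$. Hence $\sum_i\mathbb E(Gu)_i^4\le C\sum_is_i^4\le C\kappa\Gamma^4/n$, as required.

(b) The second diagonal block follows from (F2) and a variance bound conditional on $X$.

For the off-diagonal block, let $a_i=h(\varepsilon_i)\tilde X_{ij}$. Then $\mathbb Eaa^T\preceq CI$, so

$$\mathbb E|a^TGu|\le\sum_k|g_k|\,\mathbb E|v_k^Ta||v_k^Tu|\le C\Lambda.$$

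Divide by $\sqrt n\,\Gamma$ and use Lemma A1.

The first diagonal block minus $\bar hS$ equals

$$\Gamma^{-2}\sum_{k,l}g_kg_l(v_k^Tu)(v_l^Tu)\sum_i\{h(\varepsilon_i)-\bar h\}v_k(i)v_l(i).$$

Put $\Lambda_i=\sum_k|g_k|v_k(i)^2$. Then $\sum_i\Lambda_i=\Lambda$ and $\Lambda_i\le\kappa\Lambda/n+C\le C\kappa\Lambda/n$. By Hölder's inequality with exponents $(4,4,2)$, followed by Cauchy–Schwarz, the expected absolute value is at most

$$\frac C{\Gamma^2}\sum_{k,l}|g_kg_l|\Big(\sum_iv_k(i)^2v_l(i)^2\Big)^{1/2}\le\frac{C\Lambda}{\Gamma^2}\Big(\sum_i\Lambda_i^2\Big)^{1/2}\le Cm\sqrt{\kappa/n}\,\log^2n.$$

This tends to zero.

(c) By (F2), $\Psi^TGu=D\operatorname{tr}G+O_p(\Gamma)$, and Lemma A1 applies. The vector $T_2$ is centered and has variance $O(1/n)$. ∎

### Appendix B.2. Locating the Global Minimizer

This step applies to both the pilot and the penalized estimator. By Assumption 3(c) and Theorem 1(i), $\hat\rho-\rho_0=O_p(1/\ell)$.

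Let $\mathcal H$ be spanned by the columns of $\tilde X$ and the $v_k$ with $|\lambda_k-\lambda_*|\le1/\ell$. Then $\dim\mathcal H\le Cn/\ell$. By (A1) and (A2), $Z$ is within $O_p(\sqrt{n\ell})$ of $\mathcal H$. So the vector $(R_i\hat\theta)_i$ is within $O_p(\sqrt{n/\ell})$ of $\mathcal H$.

Both $\phi$ and $\Phi$ are Lipschitz, and $L(\hat\rho,\hat b)-L(\rho_0,b_0)\le C\sqrt n\log n$. Hence (F4) gives

$$n^{-1}\sum_i\Phi(R_i\hat\theta)=O_p(\ell^{-1/2}).$$

By (F3) and Lemma A2 with $h\equiv1$,

$$\min(\|\hat\theta\|^2,1)=O_p(\kappa\ell^{-1/2})=o_p(1/\kappa). \tag{A3}$$

In particular, the minimizer is interior with probability tending to one.

### Appendix B.3. Rate, Sparsity and Normality

Let $H=n^{-1}\sum_i\psi'(\varepsilon_i)R_i^TR_i$. By Lemma A2, $H$ is positive definite with probability tending to one, and $\|H^{-1}\|=O_p(1)$. Cauchy–Schwarz gives $n^{-1}\sum_i\|R_i\|^3=O_p(\sqrt\kappa)$. Since $\psi''$ is bounded, the first-order condition is

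$$H\hat\theta=T-n^{-1}(0,z^T)^T+O_p(\sqrt\kappa)\|\hat\theta\|^2. \tag{A4}$$

Here $z=0$ for the pilot, and $z_j\in\nu_j\,\partial|\hat b_j|$ for the penalized estimator.

The pilot is consistent by (A3), so $\nu_j=O_p(\log n)$ for $j\in\mathcal A$. For $j\notin\mathcal A$ we have $z_j\hat b_j\ge0$. Thus

$$z^T(\hat b-b_0)\ge-O_p(\log n)\|\hat b-b_0\|. \tag{A5}$$

Multiplying (A4) by $\hat\theta^T$ and using (A3) and (A5) gives $\|\hat\theta\|=O_p(\sqrt{m/n})$. The remainder in (A4) and the terms from the off-diagonal blocks of $H$ are then $O_p((\sqrt\kappa+\log n)m/n)=o_p(n^{-1/2})$. So (A4) separates into

$$\Gamma(\hat\rho-\rho_0)=\frac{\Psi^TGu/\Gamma+o_p(1)}{AS+o_p(1)}, \tag{A6}$$

$$\{AQ+o_p(1)\}(\hat b-b_0)=T_2-z/n+o_p(n^{-1/2}). \tag{A7}$$

Equation (A6) and the two lemmas prove (i).

Multiplying (A7) by $(\hat b-b_0)^T$ and using (A5) gives $\hat b-b_0=O_p(n^{-1/2})$. Then (A7) gives $z=O_p(\sqrt n)$. The same rate holds for the pilot, so $\nu_j/\sqrt n\to\infty$ in probability for $j\notin\mathcal A$. Since $\hat b_j\ne0$ forces $|z_j|=\nu_j$, part (ii) follows.

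On $\mathcal A$ we have $z_j=o_p(\sqrt n)$. Part (iii) follows from (A7) and Lyapunov's central limit theorem, applied conditionally on $X$. ∎

## Appendix C. Proof of Theorem 3

Let $\sigma^2=\mathbb E\varepsilon_1^2$ and $c_0\le1/2$, so that $|tg_k|\le1/2$. The log-likelihood ratio of $\rho_0+t$ to $\rho_0$ is

$$\sum_k\log(1-tg_k)+\sigma^{-2}\big(t\varepsilon^TZ-t^2\|Z\|^2/2\big).$$

From $Z=G(\tilde Xb_0+\varepsilon)$ we get $\mathbb E\varepsilon^TZ=\sigma^2\operatorname{tr}G$ and $\mathbb E\|Z\|^2\le C\Gamma^2$. Also, $-\log(1-x)-x\le x^2$ for $|x|\le1/2$. The Kullback–Leibler divergence is therefore at most $Cc_0^2$.

For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/2$. The two error probabilities then sum to at least $1/2$. ∎

## Appendix D. Proof of Theorem 4 and Corollary 1

### Appendix D.1. Proof of Theorem 4(i)

Choose $\omega$ with $f(\omega)=\lambda_*$. For a site $i$, put $d_i=\min(i,n+1-i)$ and $y_j=e^{\mathrm ij\omega}(1-|j-i|/d_i)_+$. The vector $(\lambda_*-W)y$ has $O(d_i)$ nonzero entries, each of size $O(1/d_i)$.

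Since $|y_i|=1$, row $i$ of $(\lambda_*-W)^{-1}$ has norm at least $c\sqrt{d_i}$. Hence $s_i\ge c\sqrt{d_i}-C$. So $r=1$, and Theorem 1(i) applies to every divergent $\ell_n=o(\sqrt n)$. A sequence that is $O_p(1/\ell_n)$ for all such $\ell_n$ is $O_p(n^{-1/2})$. ∎

### Appendix D.2. Proof of Theorem 4(ii)

The matrix $W$ differs by rank at most $2q$ from a circulant with eigenvalues $f(2\pi j/n)$. The set $\{f\le x\}$ is a union of at most $q$ arcs. Thus, for all $x$,

$$|\#\{k:\lambda_k\le x\}-nF(x)|\le C,\qquad F(x)=\pi^{-1}\big|\{\omega\in[0,\pi]:f(\omega)\le x\}\big|. \tag{A8}$$

Near $\lambda_*$, the function $F$ is smooth and $F'>0$. This proves Assumption 3(a).

Take $J$ small. For $\lambda\in J$, the roots of $\sum w_{|j|}z^j=\lambda$ on the unit circle are simple and uniformly separated. The other roots occur in reciprocal pairs and stay uniformly away from the circle.

Pad a unit eigenvector $v$, with eigenvalue in $J$, by $q$ zeros on each side. It then solves a linear recurrence of order $2q$. So $v=v^0+v^L+v^R$, where the three parts come from the roots on, inside and outside the circle.

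Let $a$ be the norm of the coefficient vector of $v^0$. Let $a_L$ be the maximum of $|v^L|$ on the left padding, and $a_R$ the maximum of $|v^R|$ on the right padding. The parts $v^L$ and $v^R$ solve recurrences of order less than $q$ that are uniformly stable in the forward and backward directions, respectively. Hence, for some fixed $\varrho<1$,

$$|v^L_j|\le Ca_L\varrho^j,\qquad|v^R_j|\le Ca_R\varrho^{n+1-j}.$$

The zero padding gives $a_L\le Ca+C\varrho^na_R$ and $a_R\le Ca+C\varrho^na_L$. So $a_L+a_R\le Ca$ for large $n$. By separation of the roots, $\|v^0\|^2\asymp na^2$ on $\{1,\dots,n\}$. Therefore

$$a\asymp n^{-1/2},\qquad\|v\|_\infty\le Cn^{-1/2},\qquad\|v-v^0\|\le Cn^{-1/2}. \tag{A9}$$

This proves Assumption 3(b), and Appendix D.1 gives 3(c).

Finally, (A8) shows that at least one and at most $C$ eigenvalues lie within $C_1/n$ of $\lambda_*$, for large $C_1$. Together with (A2), this gives $\Delta_n=O(1/n)$ and $\Gamma\asymp1/\Delta_n$. Now apply Theorem 2. ∎

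### Appendix D.3. Proof of Theorem 4(iii)

We first locate the eigenvalues near $\lambda_*$. Equations of the type (A10) are known for Toeplitz matrices; see Böttcher, Grudsky and Maksimenko (2010) [17]. We prove the local version needed here.

For $\omega$ near $\omega_0$, define $K_\omega$ like $K$, with $f(\omega)$ in place of $\lambda_*$. It has degree $q-1$ and real coefficients that are smooth in $\omega$. Let $\chi(\omega)$ be a smooth branch of $\arg K_\omega(e^{\mathrm i\omega})$, and let $B$ be the backward shift.

An eigenvector with eigenvalue $f(\omega)$ has $v^0_j$ proportional to $\sin(j\omega+\varphi)$ for some $\varphi$. The filter $K_\omega(B)$ annihilates $v^L$, and the padding gives $(K_\omega(B)v)_0=0$. Hence $\sin(\varphi-\chi)=O(\varrho^n)$. Applying $K_\omega(B^{-1})$ at $n+1$ likewise gives $\sin((n+1)\omega+\varphi+\chi)=O(\varrho^n)$. So $\omega$ is exponentially close to a solution of

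$$(n+1)\omega+2\chi(\omega)\in\pi\mathbb Z. \tag{A10}$$

By (A9), two orthogonal eigenvectors cannot correspond to the same solution.

Conversely, let $\omega$ solve (A10), and put $y_j=\sin(j\omega+\chi)$. Since $(K_\omega(B)y)_0=0$, some solution $y^L$ of $K_\omega(B)y^L=0$ agrees with $y$ on the left padding. Define $y^R$ similarly. Then $y-y^L-y^R$ solves the recurrence, is exponentially small on the padding, and has norm of order $\sqrt n$ on $\{1,\dots,n\}$. So $W$ has an eigenvalue exponentially close to $f(\omega)$.

The eigenvalues near $\lambda_*$ can therefore be labeled so that, for each fixed $j$,

$$n(\lambda_{(j)}-\lambda_*)\to\pi f'(\omega_0)(j-\vartheta),\qquad g_{(j)}/n\to a_j.$$

In particular, $\Gamma\asymp n$.

Fix a large integer $M$ and put $\eta=\pi|f'(\omega_0)|M/n$. For large $n$, the eigenvalues within $\eta$ of $\lambda_*$ are those with $-M<j\le M$. By (A9) and Lindeberg's theorem, the corresponding pairs $(v_{(j)}^Tu,v_{(j)}^T\Psi)$ converge jointly to $(\xi_j,\zeta_j)$.

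Let $G_M$ be the part of $G$ on the other eigenvectors. By (A2), $\|G_M\|_F^2\le Cn^2/M$. By (A8) and integration by parts, $\operatorname{tr}G_M/n=\tau+O(1/M)+o(1)$. So (F2) gives

$$\limsup_n\ \mathbb E\big[(\Psi^TG_Mu/n-D\tau)^2+\|G_Mu\|^2/n^2\big]\le C/M.$$

Letting $M\to\infty$, we obtain

$$\big(\Psi^TGu/n,\ \|Gu\|^2/n^2\big)\Rightarrow\Big(D\tau+\sum_ja_j\xi_j\zeta_j,\ \sum_ja_j^2\xi_j^2\Big).$$

The series converge because $\sum a_j^2<\infty$ and $\sum a_j$ converges symmetrically. Substitution in (A6) gives (2). ∎

### Appendix D.4. Proof of Corollary 1

Here $f(0)=k$ and $f(2\pi/k)=0$, so Theorem 4(i) applies whenever $\rho_0\ge1/k$. If $0<\rho_0<1/k$, then $G$ is bounded because $\|W\|\le k$. The identity

$$\operatorname{tr}G=\operatorname{tr}W+\rho_0\sum_l\frac{\lambda_l^2}{1-\rho_0\lambda_l} \tag{A11}$$

gives $\operatorname{tr}G\ge n$, and Theorem 1(iii) applies.

For $k=7$, we have $f=x^3+x^2-2x-1$ with $x=2\cos\omega$. The critical values are $7$, $-1$ and $(-7\pm14\sqrt7)/27$. Each value strictly between $(14\sqrt7-7)/27\approx1.1126$ and $7$ is attained once on $[0,\pi]$. Since $1/0.89>1.12$, the last claim follows. ∎

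## Appendix E. Proof of Theorem 5

### Appendix E.1. Proof of Theorem 5(i)

If $0<|\rho_0|<1/4$, then $G$ is bounded and (A11) gives $|\operatorname{tr}G|\ge cn$. So Theorem 1(iii) applies.

Let $|\rho_0|\ge1/4$. We have $s_i^2=\int x^2(1-\rho_0x)^{-2}\,d\mu_i(x)$, where $\mu_i$ is the spectral measure of $W$ at site $i$. Consider the sites farther than $\sqrt N$ from the boundary. Counting closed walks shows that, uniformly over these sites, $\mu_i$ converges weakly to the law of $2\cos\omega_1+2\cos\omega_2$ with independent uniform angles.

This law has a density bounded below on $(-4,4)$, so the limiting integral is infinite. By lower semicontinuity, Assumption 3(c) holds for some $\ell_n\to\infty$. Theorem 1(i) gives consistency.

Now let $|\rho_0|>1/4$. The product sine basis gives Assumption 3(b) with $\kappa_n=4$. The spectrum is symmetric, so it suffices to check 3(a) on compact subintervals of $(0,4)$. Put

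$$\Omega_x=\{y\in(-1,1)^2:2\cos\pi y_1+2\cos\pi y_2>x\}.$$

The eigenvalues above $x$ correspond to the lattice points of $(N+1)\Omega_x$ with both coordinates positive. The curvature of the boundary is a positive multiple of

$$(\cos\pi y_1+\cos\pi y_2)(1-\cos\pi y_1\cos\pi y_2)>0.$$

Van der Corput's theorem [18] states that, for a smooth convex planar domain $\Omega$ with curvature between fixed positive constants, $t\Omega$ contains $t^2|\Omega|+O(t^{2/3})$ lattice points, uniformly in $\Omega$. Removing the points on the axes, the number of eigenvalues above $x$ is

$$\tfrac14(N+1)^2|\Omega_x|-\pi^{-1}(N+1)\arccos(x/2-1)+O(N^{2/3}).$$

The area $|\Omega_x|$ is smooth in $x$ with negative derivative. So 3(a) holds with $m_n=O(n^{1/3})$, and Theorem 2 applies. ∎

### Appendix E.2. Proof of Theorem 5(ii)

Choose $J\subset(-2\sqrt{d-1},2\sqrt{d-1})$. On $J$, the Kesten–McKay density is smooth and positive. We use two known facts about a uniformly random $d$-regular graph. For each fixed small $a>0$, both hold with probability tending to one.

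- The bulk eigenvalues are within $n^{-1+a}$ of the corresponding Kesten–McKay quantiles (Huang, McKenzie and Yau [19, Theorem 1.1]).
- For $x\in J$ and $n^{-1+a}\le\eta\le1$, the diagonal entries of $\mathcal R(x+\mathrm i\eta)=(W-x-\mathrm i\eta)^{-1}$ are uniformly bounded. At all but $o(n)$ sites, they are within $o(1)$ of the Stieltjes transform of the Kesten–McKay law (Huang and Yau [20, Proposition 2.1 and Theorem 4.2]; see also [19, Section 2.1]).

The first fact gives Assumption 3(a) with $m_n=Cn^a$. For 3(b), use

$$v_k(i)^2\le\eta\operatorname{Im}\mathcal R_{ii}(\lambda_k+\mathrm i\eta)$$

with $\eta=n^{-1+a}$, which gives $\kappa_n=Cn^a$. For 3(c), use

$$\big((W-\lambda_*)^{-2}\big)_{ii}\ge\eta^{-1}\operatorname{Im}\mathcal R_{ii}(\lambda_*+\mathrm i\eta)$$

with $\eta=n^{-1/2}$, which gives $\ell_n=cn^{1/4}$. Letting $a$ tend to zero slowly defines sets $\mathcal G_n$ on which $m_n,\kappa_n=n^{o(1)}$. Theorem 2 applies. ∎
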